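# Axiomatic characterisation of $\psi$-estimators for a fixed sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barczy and Páles characterised $Z$-estimators by axioms that involve all sample sizes at once. We ask which functions of exactly $n$ observations are $Z$-estimators. For a continuous function on a compact connected sample space and $n\ne3$, strict internality for the pooling of two samples of size $n$ is necessary and sufficient, and the estimating function $\psi$ can be chosen jointly continuous. For $n=3$, three samples are needed and suffice. Without compactness, the characterisation persists for $n\ge3$ if $\psi$ may be infinite. Without connectedness or without strictness, no bounded number of samples is enough.

*2020 Mathematics Subject Classifications:* 62A01, 62F10, 26E60, 39B22.

*Key words and phrases:* $Z$-estimator, fixed sample size, strict internality, bisymmetry, ordered local semigroup.

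## 1 Introduction

A $\psi$-estimator, or $Z$-estimator, assigns to observations $x_1,\dots,x_n$ the solution $t$ of an equation $\sum_{i=1}^n\psi(x_i,t)=0$, see Huber [8]. Barczy and Páles [2], building on Páles [13], characterised these estimators by symmetry, strict internality and asymptotic idempotency. Their axioms concern an infinite sequence of estimators, one for each sample size, and the last axiom is a limit relation.

We consider the following question. *Given a single function of $n$ observations, how can one tell whether it is a $Z$-estimator?* For continuous functions on connected spaces, we show that one instance of strict internality decides the matter, and that the sample size $3$ is exceptional.

There is a precedent in the theory of means. The theorems of [2] correspond to the Kolmogorov–Nagumo–de Finetti theorem, which also uses all numbers of variables. The version of that theorem for a fixed number of variables is due to Aczél [1]. For two variables it reads as follows.

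**1.1 Theorem (Aczél).** *Let $I$ be an interval, and let $M:I^2\to I$ be continuous, symmetric and strictly increasing in each variable, with $M(x,x)=x$. Then $M$ is a quasi-arithmetic mean if and only if $M(M(x,y),M(u,v))=M(M(x,u),M(y,v))$ holds identically.*

From now on, $X$ is a nonempty set and $\Theta\subseteq\mathbb R$ is a nonempty open interval. Bold letters denote tuples of elements of $X$, and $r^+:=\max(r,0)$. A number *lies strictly between* $r_1,\dots,r_k$ if it belongs to $(\min r_i,\max r_i)$, or if it equals all the $r_i$.

**1.2 Definition.** A function $\psi:X\times\Theta\to[-\infty,\infty]$ *represents* $M:X^n\to\Theta$ if no $\psi(\cdot,t)$ takes both infinite values, and
$$
\operatorname{sgn}\sum_{i=1}^n\psi(x_i,t)=\operatorname{sgn}(M(\boldsymbol x)-t),\qquad \boldsymbol x\in X^n,\ t\in\Theta. \tag{1.1}
$$
We call $M$ a *$Z$-estimator* if a real-valued $\psi$ represents it. We call $M$ a *generalized $\psi$-estimator* if a real-valued $\psi$ satisfies (1.1) whenever $t\neq M(\boldsymbol x)$.

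These two notions correspond to the properties $[Z_n]$ and $[T_n]$ of [2].

A sequence of symmetric functions $M_n:X^n\to\Theta$ is *strictly internal* if $M_{n+k}(\boldsymbol x,\boldsymbol y)$ always lies strictly between $M_n(\boldsymbol x)$ and $M_k(\boldsymbol y)$. It is *asymptotically idempotent* if $M_{kn+1}(\boldsymbol x,\dots,\boldsymbol x,y)\to M_n(\boldsymbol x)$ as $k\to\infty$, for all $\boldsymbol x\in X^n$ and $y\in X$. Under a condition on the range of $M_1$, Theorem 3.1 of [2] states that these properties hold exactly when one real-valued $\psi$, continuous in $t$, represents every $M_n$.

The next definition isolates what strict internality says about a single sample size (see Lemma 2.2).

**1.3 Definition.** A list $\boldsymbol y_1,\dots,\boldsymbol y_k\in X^n$ is a *regrouping* of $\boldsymbol x_1,\dots,\boldsymbol x_k\in X^n$ if the two lists contain the same $kn$ observations, counted with multiplicity. A function $M:X^n\to\Theta$ has the *exchange property* $[E_k]$ if, for every regrouping,
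$$
\min_i M(\boldsymbol x_i)\ge\max_i M(\boldsymbol y_i)\quad\Longrightarrow\quad\text{all these $2k$ values are equal.}
$$

**1.4 Remark.** (1). The property $[E_1]$ is symmetry. Moreover, $[E_{k+1}]$ implies $[E_k]$: append to both lists an $\boldsymbol x_i$ with the smallest estimate.

(2). For every regrouping, a generalized $\psi$-estimator satisfies the non-strict version
$$
\min_i M(\boldsymbol x_i)\le\max_i M(\boldsymbol y_i). \tag{1.2}
$$
Otherwise, for $t$ between the two sides, the sum of $\psi(\cdot,t)$ over all observations would be both positive and negative. For the rows and columns of a square array, (1.2) is the bisymmetry-type inequality of Barczy and Páles [3, Theorem 2.5]. $\square$

Conditions of this kind are known in other fields, and we use ideas from them. Taylor and Zwicker characterised weighted voting by trades among arbitrarily many coalitions [15], and showed that boundedly many do not suffice [16]. Chernikov, Peterzil and Starchenko [4, Theorem 3.21] proved that a relation of arity at least four comes from an Abelian group if it is uniquely solvable in each variable and respects exchanges of pairs. The passage from cancellation conditions and connectedness to additivity goes back to Debreu [7], see also Krantz et al. [9] and Wakker [17].

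The closest results we know concern additive representations of individual indifference surfaces of monotone preferences over real outcomes, see Chew and Epstein [5], Chew, Epstein and Wakker [6] and Segal [14]. In our setting $X$ carries no order, and neither monotonicity nor unique solvability is assumed. The representation is nevertheless global, and for compact $X$ it is continuous in $(x,t)$. We know of no earlier characterisation of $Z$-estimators of a fixed sample size.

Section 2 treats arbitrary connected sample spaces (Theorem 2.3). There we also determine the role of asymptotic idempotency for continuous estimators (Corollary 2.5) and show that the hypotheses are sharp (Examples 2.6 and 2.7). Section 3 gives the characterisation with a jointly continuous $\psi$ on compact spaces (Theorem 3.1).

## 2 Characterisation theorem on connected sample spaces

The separation theorem used in [2] needs a whole semigroup of samples, which is not available here. We use instead a local form of Hölder's theorem. The following statement is a special case of [9, Chapter 2, Theorem 4].

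**2.1 Theorem (Hölder; Krantz, Luce, Suppes and Tversky).** *Let $A$ be a nonempty totally ordered set with a commutative partial operation $\circ$ such that*

- *(H1) if $x\circ y$ is defined and $x'\le x$, then $x'\circ y$ is defined and $x'\circ y\le x\circ y$;*
- *(H2) if $(x\circ y)\circ z$ is defined, then $x\circ(y\circ z)$ is defined and equals it;*
- *(H3) $x<x\circ y$ whenever $x\circ y$ is defined;*
- *(H4) if $x<y$, then $x\circ z=y$ for some $z$;*
- *(H5) there are no $x,y$ such that all multiples $kx=x\circ\dots\circ x$ are defined and less than $y$.*

*Then there is a strictly increasing $\varphi:A\to(0,\infty)$ with $\varphi(x\circ y)=\varphi(x)+\varphi(y)$ whenever $x\circ y$ is defined.*

**2.2 Lemma.** *A function $M:X^n\to\Theta$ has the property $[E_k]$ if and only if there is a symmetric $N:X^{kn}\to\Theta$ such that $N(\boldsymbol x_1,\dots,\boldsymbol x_k)$ always lies strictly between $M(\boldsymbol x_1),\dots,M(\boldsymbol x_k)$.*

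**Proof.** Fix $kn$ observations. To each division of them into $k$ samples of size $n$, attach the set of numbers lying strictly between the $k$ estimates. This set is a point or an open interval, and $[E_k]$ says exactly that any two such sets meet. Finitely many pairwise intersecting intervals have a common point, which serves as the value of $N$. Conversely, the value of $N$ is such a common point. $\square$

Put
$$
k_n:=2\quad\text{for } n\ne3,\qquad k_3:=3.
$$

**2.3 Theorem.** *Let $X$ be a connected topological space, let $n\ge3$, and let $M:X^n\to\Theta$ be continuous. The following assertions are equivalent.*

*(i) $M$ is represented by a function $\psi:X\times\Theta\to[-\infty,\infty]$ that is continuous in its first variable.*

*(ii) $M$ has the property $[E_{k_n}]$.*

*(iii) There is a symmetric $N:X^{k_nn}\to\Theta$ such that $N(\boldsymbol x_1,\dots,\boldsymbol x_{k_n})$ always lies strictly between $M(\boldsymbol x_1),\dots,M(\boldsymbol x_{k_n})$.*

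*If $X$ is compact, then $\psi$ in (i) can be chosen real valued.*

**2.4 Remark.** (1). Statistically, $[E_2]$ says that when two studies of equal size exchange some of their data, the new pair of estimates cannot lie entirely on one side of the old pair, unless all four estimates agree. Assertion (iii) says that the studies can be pooled in some strictly internal way. No regularity of $N$ is required.

(2). For $n\ge4$, the proof uses only symmetry and exchanges of one or two observations. These therefore imply $[E_k]$ for every $k$. $\square$

**Proof of Theorem 2.3.** Assertions (ii) and (iii) are equivalent by Lemma 2.2.

Suppose that (i) holds, and consider a regrouping of any length with $t:=\min M(\boldsymbol x_i)\ge\max M(\boldsymbol y_i)$. The sums of $\psi(\cdot,t)$ over the $\boldsymbol x_i$ are nonnegative, and those over the $\boldsymbol y_i$ are nonpositive. Hence no infinite value occurs in them. The two totals agree, so all $2k$ sums vanish and all the estimates equal $t$. This gives (ii).

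Now suppose that (ii) holds. Fix $t\in\Theta$, and put $f:=M-t$ and $\sigma:=\operatorname{sgn}f$. Then $\sigma$ is symmetric, and for regroupings of at most $k_n$ samples,
$$
\sigma(\boldsymbol x_i)\ge0\ge\sigma(\boldsymbol y_i)\text{ for all }i\quad\Longrightarrow\quad\text{all these signs vanish.} \tag{2.1}
$$
Since $X$ is connected, a section $z\mapsto\sigma(z,\boldsymbol c)$ that takes a nonnegative and a nonpositive value has a zero. We use this repeatedly.

For a function $g$ on $X$, let $g[\boldsymbol x]$ be the sum of $g$ over the entries of $\boldsymbol x$. We construct a continuous $g$, omitting one of the two infinite values, such that $\sigma(\boldsymbol x)=\operatorname{sgn}g[\boldsymbol x]$ on $X^n$. Then $\psi(\cdot,t):=g$ proves (i).

*Step 1. Ordering observations and pairs.* For $p\in\{1,2\}$ and $\boldsymbol u,\boldsymbol v\in X^p$, write $\boldsymbol u\preceq\boldsymbol v$ if $\sigma(\boldsymbol u,\boldsymbol c)\le\sigma(\boldsymbol v,\boldsymbol c)$ for all $\boldsymbol c\in X^{n-p}$. Let $\sim$ and $\prec$ be the associated equivalence and strict order.

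If $\sigma(\boldsymbol u,\boldsymbol c)\le0\le\sigma(\boldsymbol v,\boldsymbol c)$ for one $\boldsymbol c$, then $\boldsymbol u\preceq\boldsymbol v$. Indeed, if $\sigma(\boldsymbol v,\boldsymbol d)<\sigma(\boldsymbol u,\boldsymbol d)$, then the lists $(\boldsymbol v,\boldsymbol c),(\boldsymbol u,\boldsymbol d)$ and $(\boldsymbol u,\boldsymbol c),(\boldsymbol v,\boldsymbol d)$ violate (2.1). It follows that $\preceq$ is a total preorder, and that
$$
\text{if }\sigma(\boldsymbol u,\boldsymbol c)=0,\text{ then }\sigma(\boldsymbol v,\boldsymbol c)=-1,\,0,\,1\text{ according as }\boldsymbol v\prec\boldsymbol u,\ \boldsymbol v\sim\boldsymbol u,\ \boldsymbol v\succ\boldsymbol u. \tag{2.2}
$$

The sign of a sample lies between the signs of the constant samples formed from its least and greatest entries. So if $x\mapsto\sigma(x,\dots,x)$ has no zero, then $\sigma$ is constant and a constant $g$ works.

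Otherwise, fix $o\in X$ with $\sigma(o,\dots,o)=0$. *When $\sigma$ is written with fewer than $n$ arguments, the missing ones are $o$.* By (2.2), $\sigma(x)$ compares $x$ with $o$. Consequently,
$$
\text{if all }x_i\succeq o,\text{ then }\sigma(\boldsymbol x)\ge0,\text{ with equality exactly when all }x_i\sim o, \tag{2.3}
$$
and the same holds with the inequalities reversed. If $X$ lies entirely on one side of $o$, then $g(x):=f(x,o,\dots,o)$ works. We may thus assume that there are points strictly on both sides of $o$.

*Step 2. Observations that can be cancelled.* Let $B$ be the set of those $x\in X$ for which $\sigma(x,\bar x)=0$ for some $\bar x\in X$. Then $o\in B$ and $\bar x\in B$. By (2.2), $\bar x$ is unique up to $\sim$, and $x\mapsto\bar x$ is an order-reversing involution of $B/{\sim}$.

For $x\in B$, the sign $\sigma(z,\bar x)$ compares $z$ with $x$. Hence the sets $\{z:z\prec x\}$ and $\{z:z\succ x\}$ are open. The set $B$ is order convex: if $x\preceq z\preceq y$ with $x,y\in B$, then $\sigma(z,\bar y)\le0\le\sigma(z,\bar x)$, so $z\in B$.

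For $x\notin B$, the function $y\mapsto\sigma(x,y)$ is a nonzero constant. Thus $\sigma(x)=\sigma(x,y)=\sigma(y)$ for $x,y\notin B$. Replacing $f$ by $-f$, and at the end $g$ by $-g$, if necessary, we may assume that
$$
x\succ o\qquad\text{for all }x\notin B. \tag{2.4}
$$
In particular, $B$ contains a point $x\prec o$, and hence also the point $\bar x\succ o$.

*Step 3. Two identities.* We show that, for elements of $B$,

- (a) $\sigma(x,y,z)=0$ implies $\sigma(\bar x,\bar y,\bar z)=0$;
- (b) $\sigma(x,s,\bar u)=\sigma(s,z,\bar v)=0$ implies $(u,z)\sim(x,v)$.

Only this step distinguishes the case $n=3$.

*Step 3/(a).* Let $n\ge4$. By (2.2), $\sigma(x,y,z)=0$ implies $(x,y)\sim(\bar z,o)$. In particular, $(x,\bar x)\sim(o,o)$. Under the hypothesis of (a), we get
$$
\sigma(\bar x,\bar y,\bar z,o)=\sigma(\bar x,\bar y,x,y)=0.
$$
Under the hypothesis of (b), we have $(x,\bar u)\sim(\bar s,o)$ and, by (a), $(v,\bar z)\sim(s,o)$. Therefore
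$$
\sigma(x,v,\bar u,\bar z)=\sigma(\bar s,s)=0=\sigma(u,z,\bar u,\bar z),
$$
and (2.2) gives (b).

*Step 3/(b).* Let $n=3$. For (a), apply (2.1) to the lists
$$
(x,\bar x,o),\ (y,\bar y,o),\ (z,\bar z,o)\qquad\text{and}\qquad(x,y,z),\ (\bar x,\bar y,\bar z),\ (o,o,o).
$$
Five of the signs vanish, hence so does the sixth. For (b), take any $w\in X$ and consider
$$
(u,z,w),\ (x,s,\bar u),\ (v,\bar v,o)\qquad\text{and}\qquad(x,v,w),\ (s,z,\bar v),\ (u,\bar u,o).
$$
The last two signs in each list vanish, so (2.1) forces $\sigma(u,z,w)=\sigma(x,v,w)$.

*Step 4. Application of Theorem 2.1.* Let $A:=\{x\in B:x\succ o\}/{\sim}$. We do not distinguish classes from their representatives. For $x,y,z\in A$, put $x\circ y=z$ if $\sigma(x,y,\bar z)=0$. By (2.2), this is a well-defined commutative partial operation.

(H1). Let $x\circ y=z$ and $o\prec x'\preceq x$. Then $\sigma(x',y,\bar z)\le0<\sigma(x',y,o)$. So $\sigma(x',y,w)=0$ for some $w$, and $\bar z\preceq w\prec o$ by (2.2). Thus $x'\circ y=\bar w\preceq z$.

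(H3). If $x\circ y=z$, then $\sigma(x,o,\bar z)=-1$ by (2.2), that is, $x\prec z$.

(H2). Let $u=x\circ y$ and $w=u\circ z$. Since $y\prec u$, the element $v=y\circ z$ is defined. By (b), $\sigma(x,v,\bar w)=\sigma(u,z,\bar w)=0$.

(H4). If $x\prec y$, then $\sigma(x,o,\bar y)=-1$ and $\sigma(x,y,\bar y)=1$. So $\sigma(x,z,\bar y)=0$ for some $z$, and $o\prec z\prec y$.

(H5). Suppose that $kx\prec y$ for all $k$. The set $V:=\{z\in X:z\prec kx\text{ for some }k\}$ is open, contains $o$ and omits $y$. Let $z\notin V$, and let $z'$ be the smaller of $z$ and $y$. Then $z'\in A$ and $z'\succ kx$ for all $k$. Write $z'=x\circ c$. We have $c\prec z$, and $c\succ kx$ for all $k$, because $c\preceq kx$ would give $z'\preceq(k+1)x$. So $\{w:w\succ c\}$ is a neighbourhood of $z$ disjoint from $V$. Hence $V$ is also closed, contradicting connectedness.

Let $\varphi$ be given by Theorem 2.1. For $x\in B$, define $g(x)$ as $\varphi(x)$, $0$ or $-\varphi(\bar x)$ according as $x\succ o$, $x\sim o$ or $x\prec o$. Then $g$ is strictly increasing on $B/{\sim}$, and $g(\bar x)=-g(x)$.

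*Step 5. The representation on $B^n$.* Put $I:=g(B)$ and $a:=\sup I\in(0,\infty]$.

*Step 5/(a). The set $I$ is $(-a,a)$ or $[-a,a]$.* For $y\in A$, the nonempty open sets $\{z\succ o\}$ and $\{z\prec y\}$ cover $X$, so they meet. By (H4), $y$ is then the $\circ$-sum of two elements of $A$. Hence $\varphi$ takes arbitrarily small values. By (H4) again, $\varphi(A)$ is closed under positive differences, so it is dense in $(0,a)$.

For $r\in(0,a)$, the sets
$$
\bigcup_{\varphi(x)<r}\{z:z\prec x\}\qquad\text{and}\qquad\bigcup_{\varphi(x)>r}\{z:z\succ x\}
$$
are open, disjoint and nonempty. Some $z$ therefore lies in neither. By order convexity $z\in A$, and by density $\varphi(z)=r$.

*Step 5/(b). If $x,y,z\in B$ and $g(x)+g(y)+g(z)=0$, then $\sigma(x,y,z)=0$.* By symmetry and (a), we may assume that $g(x),g(y)\ge0$. If one of these values is zero, the claim follows from the definition of the bar. Otherwise (H4) gives $\bar z=x\circ c$. Then $\varphi(c)=\varphi(y)$, so $c\sim y$.

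*Step 5/(c). Pairs in $B^2$ with the same $g$-sum are equivalent.* Let $(u,z)$ and $(x,v)$ be such pairs, and put $d:=g(u)-g(x)=g(v)-g(z)$. If $d\in I$, choose $s\in B$ with $g(s)=d$, and apply Step 5/(b) and (b). In general $d/2\in I$, so we can pass through a pair with values $g(x)+d/2$ and $g(v)-d/2$.

It follows that any group of entries from $B$ can be replaced by equal entries with the same $g$-sum, without changing $\sigma$. Indeed, let $\mu$ be the mean of their values. Two values $p>\mu>q$ may be replaced by $\mu$ and $p+q-\mu\in I$, and finitely many such moves make all the values equal to $\mu$. With (2.3), this gives $\sigma(\boldsymbol y)=\operatorname{sgn}g[\boldsymbol y]$ on $B^n$.

*Step 6. Extension of $g$.* By Step 5/(c), there is a function $h:X\times(n-1)I\to\{-1,0,1\}$ such that
$$
\sigma(x,\boldsymbol y)=h(x,g[\boldsymbol y]),\qquad x\in X,\ \boldsymbol y\in B^{n-1}.
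$$
If $h(x,r)=0$, then $h(x,r')=\operatorname{sgn}(r'-r)$, as one sees from (2.2) by comparing constant tuples.

If $h(x,\cdot)$ takes both values $\pm1$, then it has a zero. To see this, pass from one tuple to the other by changing one entry at a time. Either we meet a zero, or we find $y,y'\in B$ and $\boldsymbol c\in B^{n-2}$ with $\sigma(x,y,\boldsymbol c)=-1$ and $\sigma(x,y',\boldsymbol c)=1$. In the latter case, $\sigma(x,\cdot,\boldsymbol c)$ has a zero, which lies between $y$ and $y'$ and hence in $B$.

Let $R$ be the set of those $x$ for which $h(x,\cdot)$ has a zero, and denote this zero by $-g(x)$. Then $R\supseteq B$, and the two definitions of $g$ agree on $B$. We have
$$
\sigma(x,\boldsymbol y)=\operatorname{sgn}(g(x)+g[\boldsymbol y]),\qquad x\in R,\ \boldsymbol y\in B^{n-1}. \tag{2.5}
$$
The set $g(R)$ is an interval. Indeed, if $g(x)<r<g(x')$, choose $\boldsymbol y\in B^{n-1}$ with $g[\boldsymbol y]=-r$ and take a zero of $\sigma(\cdot,\boldsymbol y)$.

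Put $D:=X\setminus R$. For $x\in D$, the function $h(x,\cdot)$ is constant, and it equals $1$ by (2.4). Also by (2.4), replacing an entry outside $B$ by $o$ cannot increase $\sigma$. Therefore
$$
\text{a tuple that has sign $1$ with every completion from $B$ has sign $1$ with every completion from $X$.} \tag{2.6}
$$
In particular, every sample with an entry in $D$ has sign $1$.

*Step 7. The representation on $R^n$.* We use induction on the number of entries at which $g\ne0$. If no two entries have values of opposite signs, then (2.3) applies. Otherwise there are entries $x,y$ with $g(x)>0>g(y)$, and $y\in B$ by (2.4). Choose $z\in R$ with $g(z)=g(x)+g(y)$. By (2.5),
$$
\sigma(x,y,\boldsymbol c)=\operatorname{sgn}(g(z)+g[\boldsymbol c])=\sigma(z,o,\boldsymbol c),\qquad\boldsymbol c\in B^{n-2}.
$$
The numbers $g(z)+g[\boldsymbol c]$ form an interval. This interval contains $g(x)>0$, attained at $\boldsymbol c=(\bar y,o,\dots,o)$. If it contains $0$, then $(x,y)\sim(z,o)$ by (2.2). If not, the same follows from (2.6). Replacing $(x,y)$ by $(z,o)$ thus preserves both the sign and the sum, which completes the induction.

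*Step 8. The values on $D$, and continuity.* Put $b:=(n-1)a$, and let $g_0$ equal $g$ on $R$ and $b$ on $D$. For $|r|<b$, choose $\boldsymbol y\in B^{n-1}$ with $g[\boldsymbol y]=-r$. Then $\operatorname{sgn}(g_0(x)-r)=\sigma(x,\boldsymbol y)$ for all $x\in X$. So $\{g_0>r\}$ and $\{g_0<r\}$ are open, and $g_0:X\to[-b,b]$ is continuous. Every value of $g_0$ is positive or belongs to $I$.

If $I=(-a,a)$, put $g:=g_0$. All values exceed $-a$, so a sample with an entry in $D$ has a positive sum.

If $I=[-a,a]$, then $a<\infty$. Choose $m\in B$ with $g(m)=-a$, and put
$$
g(x):=g_0(x)+f(x,m,\dots,m)^+,\qquad x\in X.
$$
The added term is continuous, vanishes on $R$ by (2.5), and is positive on $D$. Again a sample with an entry in $D$ has a positive sum. This proves (i).

If $X$ is compact, then $g_0$ attains its minimum. Hence $I=[-a,a]$, and $g$ is finite. $\square$

The same construction shows that, for continuous estimators, asymptotic idempotency serves only to exclude infinite values.

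**2.5 Corollary.** *Let $X$ be connected, and let $M_n:X^n\to\Theta$, $n\in\mathbb N$, be continuous. The sequence $(M_n)$ is symmetric and strictly internal if and only if a single $\psi:X\times\Theta\to[-\infty,\infty]$ represents every $M_n$. In that case, $\psi$ can be chosen real valued if and only if $(M_n)$ is asymptotically idempotent.*

**Proof.** A common $\psi$ clearly gives symmetry. Evaluating (1.1) for $(\boldsymbol x,\boldsymbol y)$ at $t=M_n(\boldsymbol x)$ and at $t=M_k(\boldsymbol y)$ gives strict internality. A real-valued $\psi$ gives asymptotic idempotency by [3, Corollary 3.2].

Conversely, fix $t$. If $M_1-t$ does not take both signs, then $\psi(\cdot,t):=M_1-t$ works by strict internality. Otherwise choose $o$ with $M_1(o)=t$. Every $M_n$ has the property $[E_2]$ by Lemma 2.2, and appending $o$ to a sample does not change the position of its estimate relative to $t$.

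Hence the construction above can be run for all $n\ge4$ with the same $o$, $B$ and $\varphi$, and the same orientation in (2.4). The sets $R=R_n$ increase with $n$, and the functions $g$ on them are compatible. Put $g:=\infty$ outside $\bigcup_nR_n$. Padding a sample with sufficiently many copies of $o$ shows that $g$ works for all sample sizes.

If $g(y)=\infty$ for some $y$, take $x$ with $M_1(x)<t$. Then $M_{k+1}(x,\dots,x,y)>t$ for all $k$, so asymptotic idempotency fails. $\square$

The next example shows that the exception at $n=3$ and the infinite values are both unavoidable.

**2.6 Example.** (1). Let $X:=[-20,20]$, $\Theta:=\mathbb R$ and
$$
M(x_1,x_2,x_3):=\tfrac14\big(x_{(1)}+2x_{(2)}+x_{(3)}\big),
$$
where $x_{(1)}\le x_{(2)}\le x_{(3)}$ are the ordered observations. Up to the order of the samples, a nontrivial regrouping of two triples turns $(x,\boldsymbol c),(y,\boldsymbol d)$ into $(y,\boldsymbol c),(x,\boldsymbol d)$ with $x\ne y$. This strictly raises one estimate and strictly lowers the other, so $M$ has the property $[E_2]$. However, every row of
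$$
\begin{pmatrix}3&3&-9\\-20&6&8\\13&-13&0\end{pmatrix}
$$
has estimate $0$, and every column has estimate $-\frac14$. By (1.2), $M$ is not even a generalized $\psi$-estimator.

(2). Let $X:=\Theta:=\mathbb R$. Put $\psi(x,t):=-\ln(1+t-x)$ for $x<t+1$, and $\psi(x,t):=\infty$ otherwise. This function represents a sequence of continuous estimators $M_n$, which is symmetric and strictly internal.

None of the $M_n$ with $n\ge3$ is a $Z$-estimator. Suppose that a real-valued $\chi$ represents $M_n$, and put $F(u):=\chi(1-e^{-u},0)$. Then $\operatorname{sgn}\sum F(u_i)=\operatorname{sgn}\sum u_i$. So $F$ is additive with $F(1)>0$, and is therefore unbounded below. But $M_n(1,x,\dots,x)>0$ for all $x$, which requires $\chi(1,0)+(n-1)F(u)>0$ for all $u$. $\square$

Neither connectedness nor strictness can be traded for a larger number of samples. The first construction below adapts the magic-square idea of [16] so that the sample size stays fixed.

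**2.7 Example.** Fix $n\ge3$ and $k\ge2$, and let $m>\max(k,n)$ be an integer.

(1). *On a finite set, $[E_k]$ does not imply that $M$ is a generalized $\psi$-estimator.* Let $Y:=(\mathbb Z/m\mathbb Z)\times\{0,\dots,n-1\}$. Identify samples of size $n$ with their multiplicity vectors $c\in\mathbb R^Y$. Let $W$ be the span of the samples
$$
P_i:=\{(i,j):0\le j<n\},\qquad Q_i:=\{(i-j,j):0\le j<n\},\qquad i\in\mathbb Z/m\mathbb Z.
$$

No other sample belongs to $W$. Indeed, a sample in $W$ has the form $c(i,j)=\lambda_i+\mu_{i+j}$. So $\sum_ic(i,j)$ does not depend on $j$, and the sample has exactly one point $(i_j,j)$ for each $j$. For $1\le j\le n-2$, the identity
$$
c(i,j)+c(i+1,j)=c(i,j+1)+c(i+1,j-1)
$$
gives $\{i_j,i_j-1\}=\{i_{j+1},i_{j-1}-1\}$. Hence the differences $i_{j+1}-i_j$ are all $0$ or all $-1$, as claimed.

Choose $w\in W^\perp$ with $\langle w,c\rangle\ne0$ for each of the finitely many samples $c\notin W$. Let $2\varepsilon>0$ be smaller than every gap between distinct values of $\langle w,c\rangle$ on samples. Put $M(P_i):=\varepsilon$, $M(Q_i):=-\varepsilon$, and $M(c):=\langle w,c\rangle$ otherwise. The $Q_i$ are a regrouping of the $P_i$, so (1.2) fails.

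To verify $[E_k]$, suppose that $\min M(\boldsymbol x_i)\ge\max M(\boldsymbol y_i)$ for a regrouping of $k$ samples. By the choice of $\varepsilon$, we have $\langle w,\boldsymbol x_i\rangle\ge\langle w,\boldsymbol y_j\rangle$ for all $i,j$. The totals agree, so all these numbers are equal. If they are nonzero, we are done.

Otherwise, subtracting the two lists gives an integer relation $\sum\lambda_iP_i+\sum\mu_iQ_i=0$. From $\lambda_i+\mu_{i+j}=0$ we see that all $\lambda_i$ and all $-\mu_i$ have a common value. This value is $0$, since $k<m$. The two lists then agree up to order, and all the estimates are equal.

(2). *Even for continuous estimators on $\mathbb R$, inequality (1.2) for $k$ samples does not imply that $M$ is a generalized $\psi$-estimator.* The function $w$ above is injective on $Y$. Otherwise, replacing one point of some $P_i$ would give another sample in $W$ sharing $n-1\ge2$ points with $P_i$, which is impossible.

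List $Y$ as $y_1,\dots,y_{mn}$ in increasing order of $w$, so that $w(y_1)<0<w(y_{mn})$. By the choice of $\varepsilon$, $M$ is increasing in this order. For $s\in\mathbb R$, let $q(s):=y_l$, where $l\in\{1,\dots,mn\}$ is nearest to $s$, with ties rounded up. Define
$$
\widetilde M(s_1,\dots,s_n):=\sup\{t\in\mathbb R:M(q(s_1-t),\dots,q(s_n-t))>0\}.
$$
This function is finite, symmetric, nondecreasing and translation equivariant, hence Lipschitz.

Suppose that $\min\widetilde M(\boldsymbol x_i)>t>\max\widetilde M(\boldsymbol y_i)$ for a regrouping of $k$ samples. Applying $q(\cdot-t)$ to all observations would contradict $[E_k]$ for $M$. So $\widetilde M$ satisfies (1.2) for $k$ samples. On the other hand, the integer samples corresponding to the $P_i$ have $\widetilde M\ge\frac12$, while those corresponding to the $Q_i$ have $\widetilde M\le-\frac12$. Thus (1.2) fails for $m$ samples. $\square$

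## 3 Characterisation theorem for jointly continuous $\psi$

In Theorem 2.3, each value of $t$ was treated separately. On a compact sample space, the resulting functions can be fitted together continuously, and all sample sizes are covered.

**3.1 Theorem.** *Let $X$ be a compact connected Hausdorff space, let $n\in\mathbb N$, and let $M:X^n\to\Theta$. The following assertions are equivalent.*

*(i) $M$ is represented by a jointly continuous function $\psi:X\times\Theta\to\mathbb R$. In particular, $M(\boldsymbol x)$ is the unique solution $t$ of $\sum_{i=1}^n\psi(x_i,t)=0$.*

*(ii) $M$ is continuous and has the property $[E_{k_n}]$.*

*(iii) $M$ is continuous, and there is a symmetric $N:X^{k_nn}\to\Theta$ such that $N(\boldsymbol x_1,\dots,\boldsymbol x_{k_n})$ always lies strictly between $M(\boldsymbol x_1),\dots,M(\boldsymbol x_{k_n})$.*

Continuity in $t$ will come from the following rigidity statement.

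**3.2 Lemma.** *Let $n\ge3$, and let $\alpha,\beta>0$ satisfy $\alpha\le(n-1)\beta$ and $\beta\le(n-1)\alpha$. Let $\Gamma\subset\mathbb R^2$ be compact with first projection $K=[-\alpha,\beta]$. Suppose that $(\sum u_i)(\sum v_i)\ge0$ for all $(u_1,v_1),\dots,(u_n,v_n)\in\Gamma$. Then there is $c\ge0$ such that every $(u,v)\in\Gamma$ satisfies*
$$
v\ge cu\quad\text{if }u>-(n-1)\beta,\qquad\qquad v\le cu\quad\text{if }u<(n-1)\alpha.
$$

**Proof.** The map $u\mapsto u^*:=-u/(n-1)$ sends $K$ into $K$, and the interior $K^\circ$ into $K^\circ$. Choose $F:K\to\mathbb R$ with graph contained in $\Gamma$. For $u<u'$ and $w:=((u+u')/2)^*$, the hypothesis gives
$$
F(u)\le-(n-1)F(w)\le F(u').
$$
So $F$ is nondecreasing and has at most countably many discontinuities.

Let $(u,v)\in\Gamma$ with $u\in K^\circ$. Since $n-1\ge2$, there are continuity points $w_1,\dots,w_{n-1}\in K^\circ$ of $F$ with sum $-u$. Moving $w_1$ slightly in both directions gives $v=-\sum F(w_i)$. Thus, over $K^\circ$, the compact set $\Gamma$ is the graph of $F$, and $F$ is continuous there.

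The same perturbation now gives $\sum F(u_i)=0$ whenever $u_1,\dots,u_n\in K^\circ$ have sum zero. Hence $F(0)=0$ and $F$ satisfies Cauchy's equation near $0$. So $F(u)=cu$ near $0$ for some $c\ge0$. Iterating $F(u)=-(n-1)F(u^*)$ extends this formula to $K^\circ$.

Finally, let $(u,v)\in\Gamma$ with $u>-(n-1)\beta$, so that $u^*<\beta$. For $w\in(u^*,\beta)$ we have $v+(n-1)cw\ge0$. Letting $w\downarrow u^*$ gives $v\ge cu$. The other inequality is symmetric. $\square$

**Proof of Theorem 3.1.** Assertions (ii) and (iii) are equivalent by Lemma 2.2. If (i) holds, then the sets $\{M>t\}$ and $\{M<t\}$ are open by (1.1), so $M$ is continuous. The exchange property follows as in the proof of Theorem 2.3.

Suppose that (ii) holds, and write $M(X^n)=[t_0,t_1]$. If $n=1$ or $t_0=t_1$, take $\psi(x,t):=M(x,\dots,x)-t$. Otherwise, Steps 1–3 treat $n\ge3$ and Step 4 treats $n=2$.

*Step 1. Normalisation.* By compactness, the functions
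$$
L(x):=\min_{\boldsymbol c\in X^{n-1}}M(x,\boldsymbol c),\qquad U(x):=\max_{\boldsymbol c\in X^{n-1}}M(x,\boldsymbol c),\qquad\rho(x,t):=(L(x)-t)^+-(t-U(x))^+
$$
are continuous.

Fix $t\in(t_0,t_1)$. Theorem 2.3 gives a continuous $g:X\to\mathbb R$ satisfying (1.1) at $t$. Its range is $[-\alpha,\beta]$ for some $\alpha,\beta>0$. Note that $\rho(x,t)>0$ exactly when $g(x)>(n-1)\alpha$, and that $\rho(x,t)<0$ exactly when $g(x)<-(n-1)\beta$. At most one of these two situations occurs on $X$.

Truncate $g$ to the interval $[-(n-1)\beta,(n-1)\alpha]$, and multiply it by a positive constant so that its range has length $1$. Call the result $\gamma_t$. Its range $[-\alpha_t,\beta_t]$ satisfies
$$
\alpha_t+\beta_t=1,\qquad\alpha_t\le(n-1)\beta_t,\qquad\beta_t\le(n-1)\alpha_t. \tag{3.1}
$$

For every $\lambda>0$, the function $\lambda\gamma_t+\rho(\cdot,t)$ satisfies (1.1) at $t$. This is clear for samples with no truncated entry. If an entry is truncated from above, then $M(\boldsymbol x)>t$, $\gamma_t[\boldsymbol x]\ge0$, and the $\rho$-sum is positive. Truncation from below is symmetric. Taking $\lambda$ large, we also obtain
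$$
\gamma_t[\boldsymbol x]>0\ \Longrightarrow\ M(\boldsymbol x)>t,\qquad\qquad\gamma_t[\boldsymbol x]<0\ \Longrightarrow\ M(\boldsymbol x)<t. \tag{3.2}
$$

*Step 2. If $s_j\to t$ in $(t_0,t_1)$, then $\gamma_{s_j}\to\gamma_t$ uniformly.* Consider the compact sets
$$
\Gamma_j:=\{(\gamma_t(x),\gamma_{s_j}(x)):x\in X\}\subseteq[-1,1]^2.
$$
The nonempty compact subsets of the square form a compact space in the Hausdorff metric. So it suffices to show that every subsequential limit $\Gamma$ lies on the diagonal. The first projection of $\Gamma$ is $[-\alpha_t,\beta_t]$. Its second projection is an interval $[-\alpha',\beta']$, where $\alpha',\beta'$ also satisfy (3.1).

Let $(u_i,v_i)\in\Gamma$, $i=1,\dots,n$, with $\sum u_i=2\delta>0$. Choose samples $\boldsymbol x^{(j)}$ with $\gamma_t[\boldsymbol x^{(j)}]\to\sum u_i$ and $\gamma_{s_j}[\boldsymbol x^{(j)}]\to\sum v_i$ along the subsequence. By (3.2), the minimum of $M$ on the compact set $\{\boldsymbol x:\gamma_t[\boldsymbol x]\ge\delta\}$ exceeds $t$. Thus $M(\boldsymbol x^{(j)})>s_j$ eventually, and (3.2) gives $\sum v_i\ge0$. The case $\sum u_i<0$ is symmetric.

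Lemma 3.2 therefore applies. It yields $v=cu$ on $\Gamma$, except possibly where $u=\beta_t=(n-1)\alpha_t$ or $u=-\alpha_t=-(n-1)\beta_t$. Since $n\ge3$, at most one of these exceptions can arise. In the first case, $v\ge cu$ on all of $\Gamma$, with equality for $u<\beta_t$. Hence $\alpha'=c\alpha_t$, and at $u=\beta_t$ we get
$$
c\beta_t\le v\le\beta'\le(n-1)\alpha'=c\beta_t.
$$
The second case is symmetric. So $v=cu$ throughout $\Gamma$. Both projections have length $1$, whence $c=1$.

*Step 3. Definition of $\psi$.* Put
$$
\psi(x,t):=\begin{cases}(t-t_0)(t_1-t)\gamma_t(x)+\rho(x,t)&\text{if }t\in(t_0,t_1),\\ \rho(x,t)&\text{otherwise.}\end{cases}
$$
This function is jointly continuous, by Step 2 and the bound $|\gamma_t|\le1$. It satisfies (1.1) for $t\in(t_0,t_1)$ by Step 1, and evidently for $t\notin[t_0,t_1]$.

At $t_0$ we have $\psi(x,t_0)=L(x)-t_0\ge0$. If $M(\boldsymbol x)=t_0$, then $L(x_i)=t_0$ for all $i$. Conversely, let $g$ be given by Theorem 2.3 at $t_0$. Constant samples show that $g\ge0$, so $L(x_i)=t_0$ forces $g(x_i)=0$. If this holds for all $i$, then $M(\boldsymbol x)=t_0$. Thus (1.1) holds at $t_0$, and in the same way at $t_1$.

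*Step 4. The case $n=2$.* We argue as in the construction of jointly continuous utility functions, cf. Levin [10]. We use the following form of Nachbin's theorem [11, Chapter I]: if $\unrhd$ is a closed preorder on a compact Hausdorff space $S$ and $q\unrhd p$ fails, then some continuous order-preserving $F:S\to[0,1]$ has $F(p)>F(q)$.

On $S:=X\times[t_0,t_1]\times\{1,-1\}$, define a closed relation by
$$
(x,t,e)\to(y,t,-e)\quad\Longleftrightarrow\quad e\,(M(x,y)-t)\ge0.
$$
If $p\to q\to p'\to q'$, then $p\to q'$. Otherwise, denoting the first coordinates of these points by $x,y,x',y'$, the lists $(x,y),(x',y')$ and $(y,x'),(y',x)$ would violate $[E_2]$.

Write $p\unrhd q$ if $q$ can be reached from $p$ in at most two steps. By the preceding paragraph this is a preorder, and by compactness it is closed. Between points with opposite last coordinates, it coincides with $\to$.

Whenever $M(x,y)\ne t$, Nachbin's theorem gives a continuous order-preserving function that separates $(x,t,1)$ from $(y,t,-1)$. It does so on a neighbourhood of $(x,y,t)$ as well. The set of such triples is $\sigma$-compact, so countably many functions $F_j$ suffice. For $F:=\sum_j2^{-j}F_j$, we obtain
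$$
\operatorname{sgn}\big(F(x,t,1)-F(y,t,-1)\big)=\operatorname{sgn}(M(x,y)-t).
$$
The same holds with $x$ and $y$ interchanged. Hence $\psi(x,t):=F(x,t,1)-F(x,t,-1)$ satisfies (1.1) for $t\in[t_0,t_1]$. For any other $t\in\Theta$, put $\psi(x,t):=\psi(x,t')+t'-t$, where $t'$ is the point of $[t_0,t_1]$ nearest to $t$. $\square$

**3.3 Remark.** (1). Every $Z$-estimator has the property $[E_{k_n}]$. So a continuous $Z$-estimator on a compact connected Hausdorff space always admits a jointly continuous estimating function, however irregular the function originally defining it may be.

(2). If $X\subset\Theta$ is a compact interval and $M(x,\dots,x)=x$, then (1.1) gives $\operatorname{sgn}\psi(x,t)=\operatorname{sgn}(x-t)$. Theorem 3.1 then characterises the $n$-variable means defined by a continuous equation of deviation type. It is thus a fixed-$n$ counterpart of the characterisation of quasideviation means by Páles [12]. We do not claim that this $\psi$ also defines an estimator for larger samples. $\square$

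## References

[1] J. Aczél. On mean values. *Bull. Amer. Math. Soc.* 54 (1948), 392–400.

[2] M. Barczy and Zs. Páles. Axiomatic characterisation of generalized $\psi$-estimators. arXiv:2409.16240.

[3] M. Barczy and Zs. Páles. Basic properties of generalized $\psi$-estimators. *Publ. Math. Debrecen* 106 (2025), 499–524.

[4] A. Chernikov, Y. Peterzil and S. Starchenko. Model-theoretic Elekes–Szabó for stable and o-minimal hypergraphs. arXiv:2104.02235.

[5] S. H. Chew and L. G. Epstein. A unifying approach to axiomatic non-expected utility theories. *J. Econom. Theory* 49 (1989), 207–240.

[6] S. H. Chew, L. G. Epstein and P. Wakker. A unifying approach to axiomatic non-expected utility theories: correction and comment. *J. Econom. Theory* 59 (1993), 183–188.

[7] G. Debreu. Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences*, Stanford University Press, 1960, 16–26.

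[8] P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.* 35 (1964), 73–101.

[9] D. H. Krantz, R. D. Luce, P. Suppes and A. Tversky. *Foundations of Measurement, Vol. I.* Academic Press, 1971.

[10] V. L. Levin. A continuous utility theorem for closed preorders on a $\sigma$-compact metrizable space. *Soviet Math. Dokl.* 28 (1983), 715–718.

[11] L. Nachbin. *Topology and Order.* Van Nostrand, 1965.

[12] Zs. Páles. Characterization of quasideviation means. *Acta Math. Acad. Sci. Hungar.* 40 (1982), 243–260.

[13] Zs. Páles. Hahn–Banach theorem for separation of semigroups and its applications. *Aequationes Math.* 37 (1989), 141–161.

[14] U. Segal. Additively separable representations on non-convex sets. *J. Econom. Theory* 56 (1992), 89–99.

[15] A. Taylor and W. Zwicker. A characterization of weighted voting. *Proc. Amer. Math. Soc.* 115 (1992), 1089–1094.

[16] A. Taylor and W. Zwicker. Simple games and magic squares. *J. Combin. Theory Ser. A* 71 (1995), 67–88.

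[17] P. Wakker. The algebraic versus the topological approach to additive representations. *J. Math. Psych.* 32 (1988), 421–435.
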